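# THE NOISE-REJECTION THEOREM FOR ERROR WHITENING FILTERS: A SHORT PROOF AND A CORRECTED STATEMENT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A linear filter trained by mean-squared error (MSE) is generally biased when its input is measured in noise. The error whitening criterion (EWC) addresses this by adding to the MSE a multiple $\beta$ of the mean square of the lag-$L$ error difference [Principe, Rao, & Erdogmus, 2003]. That chapter is called PRE below. Its main result, the Noise-Rejection Theorem (Theorem 10.2), asserts that the EWC solution is identically the true weight vector exactly when

$$\beta=-\tfrac12,\qquad \tilde R_L\neq0,\qquad V_L=0.$$

Here $\tilde R_L$ and $V_L$ are the symmetrized lag-$L$ correlation matrices of the clean input and the input noise. The theorem also relates $V_L=0$ to whiteness for FIR filters and ADALINEs.

The underlying ideas have a long history. Lagged moments were used against measurement error in [Reiersøl, 1941], and levels were combined with differences in [Karni & Weissman, 1974; Griliches & Hausman, 1986]. Instrumental variable theory rests on an orthogonality condition and a rank condition [Söderström & Stoica, 1983], and has been applied to serially correlated errors [Biørn, 2014]. The EWC was developed further in [Rao, Erdogmus, & Principe, 2004, 2005].

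The proof in PRE derives a closed form for the solution, establishes generalized Wiener-Hopf equations, computes four noisy correlation quantities, and substitutes them into the closed form. This note replaces those steps with one identity, which splits the cost into a signal term, an input noise term, and a constant. Sufficiency and necessity both follow from it.

Read literally, the printed theorem is false. For stationary, mutually uncorrelated signal and noises, it is proved here with three amendments.

- The condition $\tilde R_L\ne0$ becomes $\det\tilde R_L\ne0$.
- "Identically" means for every true weight vector and every zero-lag noise covariance $V$ compatible with the given $V_L$. For one fixed noise, the same equivalence holds unless $V_L$ is a nonzero multiple of $V$. That remaining case is also settled exactly.
- For white noise, the lag conditions hold as printed. To infer whiteness from $V_L=0$, however, one lag is not enough. For an ADALINE, what follows is whiteness of every scalar projection of the noise.

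Section 2 gives the motivation and the model, and Section 3 contains the proof. Section 4 shows by counterexample that each amendment is needed.

## 2. MOTIVATION FOR SPLITTING THE COST

### 2.1 Analysis of the Error Signal

Let the clean input $\tilde x(n)\in\mathbb R^m$, the input noise $v(n)\in\mathbb R^m$, and the output noise $u(n)\in\mathbb R$ be wide-sense stationary and mutually uncorrelated at all lags. Both noises have zero mean. Neither is assumed white. The training data are

$$x(n)=\tilde x(n)+v(n),\qquad d(n)=w_T^\top\tilde x(n)+u(n),$$

where $w_T$ is the true weight vector. In an ADALINE, $v$ is any such vector process. In an FIR filter, $v(n)=[\nu(n),\dots,\nu(n-m+1)]^\top$ for a scalar noise $\nu$, and $\tilde x$ has the same form.

For a weight vector $w$, the error $e=d-w^\top x$ is

$$e(n)=(w_T-w)^\top\tilde x(n)-w^\top v(n)+u(n).\tag{1}$$

The three terms are uncorrelated, so their autocorrelations add. PRE use this as motivation in their equation (10.3), for white noise at lags where the noise terms vanish. The proof below applies their observation to the whole cost and keeps the noise terms, which is what yields the converse.

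### 2.2 The Criterion and Its Solution

Fix a real $\beta$ and an integer $L\ge0$. For a scalar stationary process $z$, put

$$q(z)=E[z(n)^2]+\beta E[(z(n)-z(n-L))^2]=(1+2\beta)E[z(n)^2]-2\beta E[z(n)z(n-L)].$$

The EWC cost is $J(w)=q(e)$. As in PRE, its *solution* is its unique stationary point, when there is one. This point need not be a minimum.

Define

$$V=E[v(n)v(n)^\top],\qquad V_L=E[v(n)v(n-L)^\top+v(n-L)v(n)^\top],$$

and define $\tilde R$ and $\tilde R_L$ in the same way from $\tilde x$.

Say that the EWC *rejects* $v$ if, for every $w_T\in\mathbb R^m$, the only stationary point of $J$ is $w_T$. The quantifier excludes accidents such as $w_T=0$, which even MSE recovers.

Say that the solution is *identically equal to* $w_T$ if the EWC rejects every input noise, for the given filter structure, that has the same $V_L$ as $v$. Recovery then depends on neither $w_T$ nor $V$.

## 3. PROPERTIES OF THE SPLIT COST

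### 3.1 The Performance Surface

**Lemma 1.** Let $A=(1+2\beta)\tilde R-\beta\tilde R_L$ and $B=(1+2\beta)V-\beta V_L$. Then

$$J(w)=(w-w_T)^\top A\,(w-w_T)+w^\top B\,w+q(u).\tag{2}$$

**Proof.** All cross moments between the three terms of (1) vanish, so $q(e)$ is the sum of their three $q$-values. By the definition of $q$, we have $q(a^\top\tilde x)=a^\top Aa$ and $q(a^\top v)=a^\top Ba$ for every vector $a$. ∎

### 3.2 Rejection of the Input Noise

**Theorem 1. (Noise Rejection)** In the model of Section 2, let $V\neq0$.

(a) The solution is identically equal to $w_T$ if and only if

$$\beta=-\tfrac12,\qquad\det\tilde R_L\ne0,\qquad V_L=0.\tag{3}$$

(b) If $V_L$ is not a nonzero multiple of $V$, the EWC rejects the single noise $v$ if and only if (3) holds.

(c) With no restriction on $V_L$, the EWC rejects $v$ if and only if $B=0$ and $\det A\ne0$.

**Proof.** By (2), the quadratic $J$ has Hessian $2(A+B)$, and its gradient at $w_T$ is $2Bw_T$. So $w_T$ is its only stationary point exactly when $Bw_T=0$ and $A+B$ is nonsingular. Requiring this for every $w_T$ gives (c).

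Suppose $\beta=-\frac12$. Then $A=\frac12\tilde R_L$ and $B=\frac12V_L$, whatever $V$ is. Hence (c) gives (a) and (b).

Suppose instead that $\beta\ne-\frac12$, so that (3) fails. If $v$ is not rejected, there is nothing to prove. If it is rejected, then

$$(1+2\beta)V=\beta V_L.\tag{4}$$

The left side is nonzero, so $V_L$ is a nonzero multiple of $V$. This case is excluded in (b).

For (a), equation (4) determines $V$ from $V_L$, so any noise with the same $V_L$ and a different $V$ is not rejected. Such a noise exists. Indeed, $L\ge1$, because $V_0=2V$ violates (4). Add to $v$ the delay vector $[s(n),\dots,s(n-m+1)]^\top$ of the sinusoid $s(n)=\cos(\pi n/(2L)+\phi)$, where $\phi$ is independent of the data and uniform on $[0,2\pi)$. This preserves either filter structure and raises the trace of $V$ by $m/2$. It leaves

$$V_L=E\big[v(n)\,(v(n+L)+v(n-L))^\top\big]$$

unchanged, since $s(n+L)+s(n-L)=0$. ∎

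Part (b) covers white noise in both structures for every $L\ge1$, because then $\operatorname{tr}V_L=0<\operatorname{tr}V$.

### 3.3 The Two Filter Structures

**Theorem 2. (Choice of Lag)** Let $V\ne0$.

- **FIR filter.** If $\nu$ is white, then $V_L=0$ if and only if $L\ge m$. Conversely, if $V_L=0$ for all $L\ge m$, then $\nu$ is white.
- **ADALINE.** If $v$ is white in time, with any spatial covariance, then $V_L=0$ if and only if $L\ge1$. In general, $V_L=0$ for all $L\ge1$ if and only if $a^\top v$ is white for every $a\in\mathbb R^m$.

**Proof.** For the FIR filter, let $r(k)=E[\nu(n)\nu(n-k)]$. The entries of $V_L$ are

$$(V_L)_{ij}=r(L+k)+r(L-k),\qquad k=|i-j|\in\{0,\dots,m-1\}.\tag{5}$$

If $\nu$ is white, the only nonzero value of $r$ is $r(0)>0$, and it occurs in (5) exactly when $L<m$. Conversely, suppose $V_L=0$ for all $L\ge m$. Taking $k=0$ gives $r(L)=0$ for $L\ge m$. Taking $L=m$ then gives $r(m-k)=-r(m+k)=0$ for $0<k<m$.

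For the ADALINE, whiteness gives $V_L=0$ for $L\ge1$, while $V_0=2V\ne0$. The last claim holds because $V_L$ is symmetric and $a^\top V_La$ is twice the lag-$L$ autocorrelation of $a^\top v$. ∎

## 4. CASE STUDIES ON THE PRINTED STATEMENT

Below, $\xi$ and $\eta$ are independent zero-mean white processes with unit variance, or identity covariance in the vector case.

**A nonzero $\tilde R_L$ is not sufficient.** Take an FIR filter with $m=L=2$, $\beta=-\frac12$, and white input noise. Let the clean scalar input be $\xi(n)+\xi(n-1)+\xi(n-2)$. Its autocorrelations at lags $0,1,2,3$ are $3,2,1,0$, so

$$\tilde R=\begin{bmatrix}3&2\\2&3\end{bmatrix},\qquad\tilde R_2=\begin{bmatrix}2&2\\2&2\end{bmatrix},\qquad V_2=0.$$

All three printed conditions hold, and $\tilde R$ is positive definite. Yet (2) gives

$$J(w)=(w_1+w_2-w_{T,1}-w_{T,2})^2+q(u).$$

The stationary points form a line, and $J$ determines only the sum of the true weights.

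**For one fixed colored noise, none of the printed conditions is necessary.** Take $m=L=1$, $\tilde x=\xi$, and $v(n)=\eta(n)+\eta(n-1)$. Then $\tilde R=1$, $\tilde R_1=0$, and $V=V_1=2$. With $\beta=-1$ we get $A=-1$ and $B=0$. The noise is rejected although all three printed conditions fail.

**The condition $V_L=0$ does not imply whiteness.** For an FIR filter, take $\nu(n)=\eta(n)+\eta(n-1)$. This noise is colored, but (5) gives $V_{m+1}=0$. For an ADALINE with $m=2$, take

$$v(n)=\eta(n)+K\eta(n-1),\qquad K=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

Then $E[v(n)v(n-1)^\top]=K\ne0$, so $v$ is not white as a vector process. Nevertheless $V_1=K+K^\top=0$, and $V_L=0$ for all $L\geq2$.

## 5. SUMMARY AND DISCUSSION

The EWC cost is, up to a constant, a quadratic centered at the true weights plus a noise quadratic centered at the origin. The noise is rejected exactly when the second vanishes and the first is nondegenerate. The argument needs no cross-correlation vectors, Wiener-Hopf equations, or formula for the solution. It also dispenses with the assumption in PRE that the output noise is white.

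The shortest earlier arguments I know are the calculation (10.3) in PRE and the standard instrumental variable argument. They give sufficiency, but do not show that $\beta=-\frac12$ is forced. For necessity, PRE indicate a substitution into their closed form without carrying it out. This comparison is with the chapter itself, as I have not checked the full texts of its sequels.

The error decomposition and the need for a rank condition are not new. This note contributes the derivation of both directions from (2), the exact criterion for a fixed noise, and the counterexamples showing why the printed statement must be amended.
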